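# Quasiconvex functions with the same normal operator: a short proof by minimization on segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the continuous quasiconvex functions on a Banach space whose local minimizers are global and whose set of minimizers lies in a closed hyperplane. Aussel and Daniilidis showed that two such functions $f$ and $g$ have the same normal operator exactly when $g$ is $N_f\setminus\{0\}$-pseudoconvex. A short proof of this theorem is given, based on one separation argument and on the compactness of a segment. The hyperplane condition is then relaxed to the requirement that the sets of minimizers have empty interior.

**2020 Mathematics Subject Classification.** Primary 26B25; Secondary 49J52, 52A07

**Keywords and phrases.** Normal operator, sublevel set, quasiconvexity, pseudoconvexity.

## 1 Introduction

The operator $N_f$, which assigns to each point the normal cone to the corresponding sublevel set of a quasiconvex function $f$, was studied by Borde and Crouzeix [3]. Aussel and Daniilidis used it in [1] to characterize several classes of quasiconvex functions. In [2] they carried these characterizations over to abstract subdifferentials. They also determined, within a class $\mathcal C$ of continuous quasiconvex functions recalled in Section 2, which functions share a given normal operator ([2, Theorem 4]). This classification theorem is the subject of the present note.

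Related questions have since been studied through maximality; see [5] for pseudomonotone operators. De Pascale and Pegon [4] prove that $N_f$ is maximal quasimonotone when $f$ is a real-valued lower semicontinuous quasiconvex function on a finite-dimensional space, all of whose local minimizers are strict global minimizers. This does not cover $\mathcal C$, where the dimension is arbitrary and minimizers need not be unique.

In [2] the inclusions $N_f\subset N_g$ and $N_g\subset N_f$ are obtained in this order, by two independent constructions. We observe that $N_g\subset N_f$ follows directly from minimizing $f$ on a segment, and that it makes any construction for the other inclusion unnecessary. Section 2 contains the preliminaries and Section 3 the proof, which assumes no result of [2]. Section 4 gives an extension to a larger class.

In what follows $X$ is a real Banach space, $X^*$ is its dual and $\langle\cdot,\cdot\rangle$ is the duality pairing. The closed segment joining $x$ and $y$ is denoted by $[x,y]$. For $f:X\to\mathbb R$ we write
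$$S_f(x)=\{y\in X: f(y)\le f(x)\},$$
and $\operatorname{Argmin}f$ stands for the set, possibly empty, of global minimizers of $f$.

## 2 Normal operator and minimizers on segments

Let us begin with the definitions, which are those of [2]. A function is *quasiconvex* if its sublevel sets are convex.

**Definition 1.** The *normal operator* of a continuous quasiconvex function $f:X\to\mathbb R$ is given by
$$N_f(x)=\{x^*\in X^*:\ \langle x^*,y-x\rangle\le 0\ \text{ for all } y\in S_f(x)\}.$$

In [2], $N_f(x)$ is defined as an abstract subdifferential, at $x$, of the indicator function of $S_f(x)$. This indicator is convex and lower semicontinuous, so axiom (P1) of [2] requires its subdifferential to be that of convex analysis. Definition 1 therefore covers every subdifferential allowed there.

**Definition 2.** The class $\mathcal C$ consists of the continuous quasiconvex functions $f:X\to\mathbb R$ such that

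(a) each local minimizer of $f$ belongs to $\operatorname{Argmin}f$;

(b) some closed hyperplane contains $\operatorname{Argmin}f$.

Two properties of any $f\in\mathcal C$ can be read off the definitions. The first is
$$f(y)<f(x),\quad x^*\in N_f(x)\setminus\{0\}\quad\Longrightarrow\quad\langle x^*,y-x\rangle<0. \tag{1}$$
Indeed, by continuity $y$ is interior to $S_f(x)$, hence to the half-space $\{u:\langle x^*,u-x\rangle\le0\}$. The second is
$$x\in\operatorname{Argmin}f\quad\Longrightarrow\quad \pm a^*\in N_f(x)\ \text{ for some } a^*\ne0. \tag{2}$$
Indeed, by (b) some $a^*\in X^*\setminus\{0\}$ is constant on $S_f(x)=\operatorname{Argmin}f$.

The next lemma is an optimality condition of a standard kind (see [6], for instance, for such conditions in quasiconvex programming).

**Lemma 1.** *Let $f\in\mathcal C$ and suppose that $z$ minimizes $f$ on $[z,x]$. Then $\langle z^*,x-z\rangle\ge0$ for some $z^*\in N_f(z)\setminus\{0\}$.*

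*Proof.* If $z\in\operatorname{Argmin}f$, one of the two functionals given by (2) will do.

Otherwise the open convex set $U=\{u:f(u)<f(z)\}$ is nonempty and disjoint from $[z,x]$. The Hahn–Banach theorem gives $z^*\in X^*\setminus\{0\}$ and $c\in\mathbb R$ such that $z^*\le c$ on $U$ and $z^*\ge c$ on $[z,x]$. By (a), a point at which $f$ equals $f(z)$ is not a local minimizer, so it lies in the closure of $U$. Thus $z^*\le c$ on all of $S_f(z)$. Since $z$ belongs to both $S_f(z)$ and $[z,x]$, we have $c=\langle z^*,z\rangle$, and $z^*$ is as required. □

## 3 Functions with the same normal operator

Following [2], we say that $g:X\to\mathbb R$ is *$N_f\setminus\{0\}$-pseudoconvex* if, for all $x,y\in X$,
$$x^*\in N_f(x)\setminus\{0\},\quad\langle x^*,y-x\rangle\ge0\quad\Longrightarrow\quad g(y)\ge g(x). \tag{P}$$
We can now prove that the functions of $\mathcal C$ normally equivalent to $f$ are exactly those satisfying (P).

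**Theorem 1** ([2, Theorem 4]). *Let $f,g\in\mathcal C$. Then $N_f(x)=N_g(x)$ for all $x\in X$ if and only if $g$ is $N_f\setminus\{0\}$-pseudoconvex.*

*Proof.* If $N_f=N_g$, then (P) is the contrapositive of (1), written for $g$. Conversely, assume (P).

*Step 1: $N_g(x)\subset N_f(x)$ for all $x\in X$.*

Let $y\in S_f(x)$. Since $f(y)\le f(x)$, the minimum of $f$ on $[x,y]$ is attained at some point $z=x+t(y-x)$ with $0<t\le1$. Lemma 1 and (P), applied at $z$, give $g(z)\le g(x)$. Thus
$$y\in S_f(x)\quad\Longrightarrow\quad x+t(y-x)\in S_g(x)\ \text{ for some } t\in\,]0,1]. \tag{3}$$
Every $x^*\in N_g(x)$ therefore satisfies $\langle x^*,y-x\rangle\le0$ for all $y\in S_f(x)$, that is, $x^*\in N_f(x)$.

*Step 2: $N_f(x)\subset N_g(x)$ for all $x\in X$.*

Suppose that $\langle x^*,y-x\rangle>0$ for some $x^*\in N_f(x)$ and $y\in S_g(x)$. Then $f(x)<f(y)$, by the definition of $N_f(x)$. By (P), we have $g\ge g(x)\ge g(y)$ on the open half-space $\{u:\langle x^*,u-x\rangle>0\}$, which contains $y$. Hence $y\in\operatorname{Argmin}g$, by (a).

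Now (2) and Step 1 give $a^*\neq0$ with $\pm a^*\in N_g(y)\subset N_f(y)$. Since $f(x)<f(y)$, property (1) makes both $\langle a^*,x-y\rangle$ and $\langle -a^*,x-y\rangle$ negative, which is absurd. □

**Remarks.** 1. Several ingredients come from [2]: properties (1) and (2), the separation of a segment from a sublevel set, and the reduction of $N_f\subset N_g$ to the case of a minimizer of $g$. What differs is implication (3) and the use of Step 1 inside Step 2.

In [2], the case of a minimizer of $g$ requires an intermediate level of $f$, a ball below that level, a homothetic copy of the ball above it, a suitably chosen point of that copy, and a separation argument. The last two sentences of Step 2 replace all of this. The other inclusion is treated there by a case distinction, an approximating sequence and a second separation. Here it follows from Lemma 1 and the choice of $z$.

2. The choice of $z$ also settles a delicate point in [2] (proof of Theorem 4, Step 2, Case 1). If one knows only that $f(z)<f(x)$, separating $x$ from $S_f(z)$ need not produce a normal at the point $z$ itself: take $f=|\cdot|$ on $\mathbb R$, $z=-1$ and $x=2$. By Lemma 1, a suitable normal does exist when $z$ minimizes $f$ on $[z,x]$.

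## 4 Sets of minimizers with empty interior

As noted in [2], condition (b) is equivalent in finite dimensions to

(b′) $\operatorname{Argmin}f$ has empty interior.

In infinite dimensions (b′) can be strictly weaker.

**Example.** On $X=\ell^2$, let $f$ be the distance to the cone $K$ of nonnegative sequences. This function is convex and continuous, so it satisfies (a). The set $\operatorname{Argmin}f=K$ has empty interior. It lies in no closed hyperplane, since it contains $0$ and all the coordinate vectors.

With the help of Baire's theorem, the preceding proof extends to such functions.

**Theorem 2.** *Let $f,g:X\to\mathbb R$ be continuous quasiconvex functions, both satisfying* (a) *and* (b′). *Then $N_f=N_g$ if and only if $g$ is $N_f\setminus\{0\}$-pseudoconvex.*

*Proof.* Property (1), and hence the necessity of (P), does not depend on (b). Assume (P). Condition (b) was used twice in the proof of Theorem 1, and we replace each use.

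*Step 1.* We need $g(z)\le g(x)$ whenever $z$ minimizes $f$ on $[z,x]$. For $z\notin\operatorname{Argmin}f$ this was proved without (b). Let $z\in\operatorname{Argmin}f$. By (b′) there are points $x_n\to x$ such that
$$z_n:=z+\tfrac1n(x_n-z)\notin\operatorname{Argmin}f .$$
For $v\in[z_n,x_n]$ we have $z_n\in[z,v]$, so quasiconvexity gives $f(z)<f(z_n)\le\max\{f(z),f(v)\}$, and hence $f(z_n)\le f(v)$. Thus $z_n$ minimizes $f$ on $[z_n,x_n]$, and the case already treated yields $g(z_n)\le g(x_n)$. In the limit, $g(z)\le g(x)$. Implication (3) and the inclusion $N_g\subset N_f$ follow as before.

*Step 2.* If $N_f\subset N_g$ fails, the first paragraph of the former Step 2 provides $x$ and $y$ with $f(x)<f(y)$ and $y\in M:=\operatorname{Argmin}g$. The set $S_g(y)=M$ is convex and contains $y$, so (3), applied at $y$, gives
$$S_f(y)\subset\bigcup_{n\ge1}\bigl(y+n(M-y)\bigr).$$
The set on the left is a neighborhood of $x$. Each set on the right is closed and, by (b′), has empty interior. This contradicts Baire's theorem. □
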